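# On the Worst-Case Error of Distributed Optimization using Generalized Gossip

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper bounds the error of each agent in the generalized gossip-based subgradient algorithm with control parameter θ. The objectives are convex and $G$-Lipschitz, and the interaction matrices are doubly stochastic with diagonal entries bounded away from zero. No bound on disagreement is assumed. After $m$ iterations started within distance $R$ of a minimizer, the best iterate of every agent has error $O\big(R^2/(m\theta)+\theta G^2(1+\ln\min\{N,\tau\})+\theta\zeta^2\tau\big)$. Here $N$ is the number of agents, τ is the mixing time, and $\zeta\le 2G$ measures how much the objectives differ. On a fixed network the logarithm can be replaced by an explicit *influence number*. For every fixed, connected, symmetric network with diagonal entries at least 1/2, and for $\theta G\tau\le R\le m\theta G$, the resulting expression equals the worst-case error of the worst agent up to absolute constants. The worst case is taken over objectives, dimensions and starting points.**

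## 1. Introduction

Networks of sensors, controllers and processors often minimize an average $F$ of private convex costs by combining subgradient steps with local averaging [2], [3]. Building on the generalized gossip protocol of [4], Jiang, Sarkar and Mukherjee [1] studied a version in which one parameter θ governs both operations. Their Theorem 1, divided by the number of agents, reads

$$\min_{k\le m}F(x^i(k))-F^*\le\frac{\|\bar x(1)-x^*\|^2}{2m\theta}+3GD+\frac{\theta G^2}{2},\tag{1}$$

where $\bar x$ is the mean iterate and $D$ is an assumed bound on the distance between agents.

The standard analysis estimates this distance and multiplies it by $G$. The result is an error of order $\theta G^2$ times a mixing time or an inverse spectral gap; see [6], and [5] for dual averaging. In [7], network dependence was shown to disappear eventually for a class of square-summable steps, and to persist in an example with steps $1/\sqrt k$. In [8], the bound was refined using the spread of the computed subgradients, but for nonsmooth costs this spread can be of order $G$ even when all costs coincide. The recent last-iterate bounds of [9] are optimal in the horizon, with constants polynomial in $N$ and the inverse gap. Bounds that separate topology from heterogeneity are available for smooth costs [11], [12]. Faster algorithms of a different form are given in [10].

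This paper keeps the iteration of [1] and identifies its network dependence without smoothness. The mixing time multiplies only the squared heterogeneity $\zeta^2$. The coefficient of $G^2$ is a different network quantity, which is at most logarithmic in the mixing time. On a ring, this coefficient drops from $N^2$ to $\ln N$, and $\ln N$ is necessary. When ζ is comparable to $G$, the classical order $\theta G^2\tau$ is recovered.

The contributions, all for convex Lipschitz costs and doubly stochastic matrices, are:

1. A bound for every agent and every horizon when self-weights are bounded below. Time-varying networks, projections and unbiased noise are allowed (Theorem 1).
2. A matching lower bound on the $G^2$ term for every agent of every fixed connected network with self-weights at least 1/2, provided $R\ge\theta G\tau$. It uses identical costs and unequal starting points (Theorem 2).
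3. The worst-case error of the worst agent, up to absolute constants, on every such network that is symmetric, for $\theta G\tau\le R\le m\theta G$ (Theorem 3).

Several ideas are borrowed. Comparison with earlier iterates, or with their convex combinations, comes from centralized last-iterate analysis [13], [14], where a logarithmic loss is also known [15]. Lemma 2 is the type of recursion used for stability in [16]. Lemma 6 begins with the classical linearization of a maximal function, in the spirit of functions of bounded lower oscillation [17]. The new steps are to select the comparison point by optimal stopping of a random walk, and to turn the same stopping problem into a worst-case objective.

## 2. Background and Problem Setup

A network of $N\ge2$ agents is to solve

$$\text{minimize } F(x)=\frac1N\sum_{j=1}^N f^j(x)\quad\text{subject to } x\in\mathbb X,\tag{2}$$

where $\mathbb X\subseteq\mathbb R^M$ is closed and convex and each $f^j:\mathbb R^M\to\mathbb R$ is convex.

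### A. Preliminary Background

Let $J$ be the $N\times N$ matrix with all entries $1/N$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum.

*Definition 1:* The costs have *heterogeneity at most* $\zeta\in[0,2G]$ if every $f^j-F$ is ζ-Lipschitz on $\mathbb X$.

*Definition 2:* For doubly stochastic matrices $W(k)$, let $\Phi(k,t)=W(k+t-1)\cdots W(k)$, with $\Phi(k,0)=I$. The *mixing time* $\tau\le\infty$ is the least $t$ such that $\|\Phi(k,t)-J\|_\infty\le1/2$ for all $k$.

This norm never exceeds 2, and submultiplicativity gives

$$\|\Phi(k,t)-J\|_\infty\le2^{-\lfloor t/\tau\rfloor}\qquad(t\ge\tau).\tag{3}$$

*Assumption 1 (Subgradients):* Each $f^j$ is $G$-Lipschitz on $\mathbb X$, and the heterogeneity is at most ζ. Given the history $\mathcal F_k$, the direction $\nabla^j(k)$ computed by agent $j$ has mean in $\partial f^j(x^j(k))$ and second moment at most $G^2$.

*Assumption 2 (Initialization):* A minimizer $x^*$ exists, with value $F^*$. The deterministic starting points $x^j(1)\in\mathbb X$ satisfy $\|x^j(1)-x^*\|\le R$.

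*Assumption 3 (Interaction):* The matrices $\Pi(k)$ are deterministic and doubly stochastic, with diagonal entries at least $\eta>0$.

Note that $\zeta=2G$ is always admissible, so the heterogeneity condition excludes no instance. The symbol $\lesssim$ hides constants depending only on η. Two published results are used.

*Fact 1 (Maximal ergodic inequality [18, Ch. 1]):* Let $Q$ be a positive linear map on functions on a finite set, with norm at most 1 in both $\ell^1$ and $\ell^\infty$. For $\mu\ge0$ and $\beta>0$, the function $\sup_n\frac1n\sum_{t<n}Q^t\mu$ exceeds β at no more than $\|\mu\|_1/\beta$ points.

*Fact 2 ([19, Theorem 1.1]):* There is an absolute constant $c>0$ with the following property. Let $Q$ be an irreducible reversible chain, and let τ be the time for $(I+Q)/2$ to mix within total variation 1/4. Then some set of stationary mass at least 1/4 has, from some state, expected hitting time at least $c\tau$ under $Q$.

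### B. Generalized Gossip and Influence

For fixed Π and parameter $\beta\in(0,1]$, the protocol of [4] updates a belief vector υ from observations $h$ by $\upsilon\leftarrow(1-\beta)\Pi\upsilon+\beta h$. Its steady state is $K_\beta h$, where

$$K_\beta=\beta\big(I-(1-\beta)\Pi\big)^{-1}.$$

Thus $[K_\beta]_{ij}$ is the influence of agent $j$ on agent $i$.

*Definition 3:* The *influence number* of agent $i$ is

$$\kappa_i=\sum_{j=1}^N\ \sup_{0<\beta\le1}[K_\beta]_{ij}.$$

Each row of $K_\beta$ sums to 1, so $\kappa_i\ge1$. The influence number is large when different groups of agents dominate at different propagation radii.

## 3. Generalized Gossip-based Subgradient Algorithm

For $\theta\in(0,1)$, put $W(k)=\theta I+(1-\theta)\Pi(k)$. From now on τ is the mixing time of these matrices. The update is

$$x^j(k+1)=\operatorname{Proj}_{\mathbb X}\Big[\sum_lW_{jl}(k)x^l(k)-\theta\nabla^j(k)\Big].\tag{4}$$

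With exact subgradients and $\mathbb X=\mathbb R^M$, this is the algorithm of [1].

The analysis follows information backward in time. A *site* is a pair $a=(j,k)$, and $k\ge1$ is its *level*. Write

$$x_a=x^j(k),\qquad a^-=(j,k-1),\qquad\phi(a)=\mathbb EF(x_a)-F^*\ge0.$$

The *backward walk* $S_t$ moves from $(j,k)$ to $(l,k-1)$ with probability $W_{jl}(k-1)$, and ends at level 1. Its one-step averaging operator is $P$. Expectation over the walk is written $\mathsf E$, and expectation over the subgradient noise is written $\mathbb E$. For a random vector, $|y|=(\mathbb E\|y\|^2)^{1/2}$.

Since $W_{jj}(k)\ge\eta$, the walk can be generated so that each step is independently *marked* with probability η, and a marked step moves from $a$ to $a^-$. For any stopping time σ and function $v$,

$$\eta\,\mathsf E\sum_{t<\sigma}v(S_t^-)=\mathsf E\sum_{t<\sigma,\ t\text{ marked}}v(S_{t+1}).\tag{5}$$

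Assumptions 1–3 are in force through Theorem 1.

*Lemma 1:* Let $\gamma=\theta G^2/\eta$, and let $a=(j,k)$ with $k\ge2$. Then

$$\phi(a)\le P\phi(a)+\gamma.\tag{6}$$

Let $z$ assign to the sites of each level $k'$ square-integrable, $\mathcal F_{k'}$-measurable points of $\mathbb X$, and put $y=x-z$. If $z_a=Pz(a)$, then

$$|y_a|^2\le P|y|^2(a)-2\theta\,\mathbb E[f^j(x_{a^-})-f^j(z_{a^-})]+\theta\gamma,\tag{7}$$

$$|y_a|^2\le P|y|^2(a)-2\theta\,\mathbb E[F(x_{a^-})-F(z_{a^-})]+2\theta\zeta|y_{a^-}|+\theta\gamma.\tag{8}$$

*Proof:* Write $\nabla=\nabla^j(k-1)$ and $W=W(k-1)$. Projection is nonexpansive, so $\|x_a-Px(a)\|\le\theta\|\nabla\|$. Convexity and Lipschitz continuity of $F$ then give (6). Nonexpansiveness and convexity of the squared norm also give

$$\|y_a\|^2\le W_{jj}\Big\|y_{a^-}-\frac{\theta\nabla}{W_{jj}}\Big\|^2+\sum_{l\ne j}W_{jl}\|y_{(l,k-1)}\|^2.$$

Expanding, conditioning on $\mathcal F_{k-1}$ and using the subgradient inequality yields (7). Definition 1 then yields (8). ■

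*Lemma 2:* If nonnegative numbers satisfy $r_{t+1}^2\le r_t^2+2cr_t+b$ with $b,c\ge0$, then $r_t\le\sqrt{r_0^2+bt}+ct$.

*Proof:* Put $s_t=\sqrt{r_0^2+bt}$. By induction,
$$r_{t+1}^2\le(s_t+c(t+1))^2+b\le(s_{t+1}+c(t+1))^2.\quad ■$$

Fix an agent $i$ and a horizon $m$. Let μ be uniform on $\{(i,k):m/2<k\le m\}$, so that $\mu\le2/m$. On the $Nm$ sites of level at most $m$, define

$$\mathcal M(a)=\sup_{n\ge1}\frac1n\sum_{t<n}\Pr\nolimits_\mu(S_t=a),\qquad\Lambda=\sum_a\mathcal M(a).$$

*Proposition 1:* $\Lambda\le\min\{1+\ln(2N),\,4+\ln\tau\}$. If Π is fixed and $c_{ij}=\sup_n\frac1n\sum_{t<n}[W^t]_{ij}$, then also

$$\kappa_i\le\sum_jc_{ij}\le e\kappa_i,\qquad\Lambda\le2e\kappa_i,\qquad\kappa_i\le\min\{1+\ln N,\,3+\ln\tau\}.\tag{9}$$

*Proof:* By double stochasticity, Fact 1 applies to the map $\mu\mapsto\mu P$, and $\mathcal M\le2/m$. Therefore
$$\Lambda\le\int_0^{2/m}\min\{Nm,1/\beta\}\,d\beta=1+\ln(2N).$$

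Next, $\Pr_\mu(S_t=(j,k))=\mu(i,k+t)\Phi_{ij}(k,t)$. By (3), for $t\ge\tau$ this is at most $2/(Nm)+d_t(j,k)$, where $d_t\ge0$ has total mass at most $2^{-\lfloor t/\tau\rfloor}$. Hence

$$\mathcal M(a)\le\sum_{t<\tau}\frac{\Pr_\mu(S_t=a)}{t+1}+\frac2{Nm}+\frac1\tau\sum_{t\ge\tau}d_t(a).$$

Summing over $a$ gives $\Lambda\le4+\ln\tau$.

Now let Π be fixed. The same two arguments, applied to the chain $W$ on the $N$ agents started at $i$, give $\sum_jc_{ij}\le\min\{1+\ln N,3+\ln\tau\}$. Moreover,

$$\beta\sum_{t\ge0}(1-\beta)^tW^t=K_{\beta'},\qquad\beta'=\frac{\beta}{1-\theta+\beta\theta},$$

and $\beta\mapsto\beta'$ is a bijection of $(0,1]$. The left side is a convex combination of the averages $\frac1n\sum_{t<n}W^t$. For $\beta=1/n$, it is entrywise at least $1/e$ times the $n$th average. This proves the first pair of inequalities in (9). Finally, $\mathcal M(j,k)\le2c_{ij}/m$ gives $\Lambda\le2e\kappa_i$. ■

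## 4. Statistical Convergence Analysis

For a cost $u\ge0$ per step, consider the stopping problem

$$V_u(a)=\min_\sigma\mathsf E_a[\phi(S_\sigma)+u\sigma],\qquad\Delta_u=\phi-V_u\ge0.$$

Stopping rules may use the marks and additional randomization. Backward induction gives $V_u=\phi$ at level 1 and $V_u=\min\{\phi,u+PV_u\}$ elsewhere. The first entrance time $\sigma_u$ into $\{\Delta_u=0\}$ is optimal. Put $T_u(a)=\mathsf E_a\sigma_u$.

As a minimum of finitely many affine functions of $u$, the value $V_u(a)$ has derivative $T_u(a)$ except at finitely many points. By (6), $\Delta_u=0$ for $u\ge\gamma$. Consequently, for $u\le\gamma$ and $c>0$,

$$\Delta_u(a)=\int_u^\gamma T_v(a)\,dv,\qquad\int_0^\gamma T_v(a)\,\mathbf 1[\Delta_v(a)\le c]\,dv\le c.\tag{10}$$

Set $u_0=4\theta\zeta^2/\eta$. The following lemma is the main step.

*Lemma 3:* $\displaystyle\sum_a\mu(a)\Delta_{u_0}(a)\le224\,\gamma\Lambda/\eta$.

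*Proof:* The claim is trivial if $u_0\ge\gamma$. Otherwise fix $u\in(u_0,\gamma)$ and omit the subscript $u$.

*Step 1: the comparison point.* Take $z_a=\mathsf E_ax_{S_\sigma}$. Since φ is deterministic, this is a deterministic convex combination of iterates whose levels do not exceed that of $a$. On the stopping set $y=0$, and elsewhere $z=Pz$. By Jensen's inequality,
$$\mathbb E[F(x_a)-F(z_a)]\ge\phi(a)-\mathsf E_a\phi(S_\sigma)=\Delta(a)+uT(a).$$
Let $Y$ be the maximum of $|y_a|$ over levels at most $m$. Summing (8) along the walk gives

$$|y_a|^2+2\theta\,\mathsf E_a\sum_{t<\sigma}(\Delta+uT)(S_t^-)\le\theta(\gamma+2\zeta Y)T(a).\tag{11}$$

*Step 2: absorbing the heterogeneity.* Let $n$ be the number of marked steps before σ, so that $\mathsf E_an=\eta T(a)$. By (5) and the Markov property,

$$\eta\,\mathsf E_a\sum_{t<\sigma}T(S_t^-)=\mathsf E_a\sum_{t<\sigma,\ t\text{ marked}}(\sigma-t-1)\ge\mathsf E_a\frac{n(n-1)}2\ge\frac{\eta^2T(a)^2-\eta T(a)}2.$$

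Substituting in (11), and using $\Delta\ge0$ and $u\le\gamma$,
$$|y_a|^2+\theta u\eta\,T(a)^2\le2\theta(\gamma+\zeta Y)T(a).$$
The left side is at least $2|y_a|T(a)\sqrt{\theta u\eta}$, and $y_a=0$ when $T(a)=0$. Thus $Y\le(\gamma+\zeta Y)\sqrt{\theta/(u\eta)}$. Since $u\ge u_0$, it follows that $\zeta Y\le(\gamma+\zeta Y)/2$, that is, $\zeta Y\le\gamma$. Now (11) gives

$$\mathsf E_\mu\sum_{t<\sigma}\Delta(S_t^-)\le\tfrac32\gamma\,\mathsf E_\mu\sigma.\tag{12}$$

*Step 3: discarding exceptional times.* Put $K=16/\eta$. Call a time $t<\sigma$ *high* if $\Delta(S_t^-)>6\gamma$, and *late* if $t+1>K(1+T(S_t^-))$. By (12), the expected number of high times is at most $\mathsf E_\mu\sigma/4$.

Condition on the walk up to a late time $t$. With probability at least $\eta/2$, the walk moves to $S_t^-$ and then stops within $2T(S_t^-)$ further steps, by Markov's inequality. In that event
$$\sigma-t\le2(1+T(S_t^-))<2(t+1)/K\le2\sigma/K.$$
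On any path, at most $2\sigma/K$ times $t<\sigma$ satisfy $\sigma-t\le2\sigma/K$. The expected number of late times is therefore at most $\frac2\eta\cdot\frac2K\mathsf E_\mu\sigma=\mathsf E_\mu\sigma/4$.

*Step 4: integration.* Counting the remaining times according to the site occupied,

$$\tfrac12\mathsf E_\mu\sigma_u\le K\sum_a\mathcal M(a)\,\big(1+T_u(a^-)\big)\,\mathbf 1[\Delta_u(a^-)\le6\gamma],$$

where the sum is over levels $2,\dots,m$. Integrate over $u\in(u_0,\gamma)$. By (10), the left side becomes $\frac12\sum_a\mu(a)\Delta_{u_0}(a)$, and the right side becomes at most $7K\gamma\Lambda$. ■

It remains to bound $V_{u_0}$, and any stopping rule may be used for this purpose. Define

$$B(k)=\frac{R^2}{\theta k}+\theta G^2+\theta\zeta^2k,\qquad\rho_k=R+\sqrt{\theta\gamma k}+\theta\zeta k.$$

The arithmetic–geometric mean inequality gives $\zeta\rho_k\lesssim B(k)$ and $GR/\sqrt k\le B(k)$.

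*Lemma 4:* Every site $a=(j,k)$ satisfies $|x_a-x^*|\le\rho_k$ and $V_{u_0}(a)\lesssim B(k)$.

*Proof:* Use (8) with $z\equiv x^*$. Lemma 2, applied to $\max_j|x^j(k)-x^*|$, gives the first claim.

At level 1, $\phi\le GR\le B(1)$. For $k\ge2$, summing (8) along the whole walk gives

$$\frac1{k-1}\mathsf E_a\sum_{t<k-1}\phi(S_t^-)\le\frac{R^2}{2\theta(k-1)}+\frac\gamma2+\zeta\rho_k\lesssim B(k).$$

Let $n=\lceil\eta(k-1)/2\rceil$ and draw $r$ uniformly from $\{1,\dots,n\}$. Stop just after the $r$th marked step, or at level 1 if there is no such step. By Chebyshev's inequality, the second case has probability at most $4/(\eta(k-1))$. By (5),

$$\mathsf E_a\phi(S_\sigma)\le\frac\eta n\,\mathsf E_a\sum_{t<k-1}\phi(S_t^-)+\frac{4GR}{\eta(k-1)}\lesssim B(k).$$

The running cost is at most $u_0k\lesssim B(k)$. ■

*Lemma 5:* Let $\bar\phi(k)=\frac1N\sum_j\phi(j,k)$. If $m\ge\tau$, then

$$\frac1m\sum_{k\le m}\bar\phi(k)\lesssim\frac{R^2}{m\theta}+\theta G^2+\theta\zeta^2\tau.$$

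*Proof:* Put $\delta(k)^2=\frac1N\sum_j|x^j(k)-\bar x(k)|^2$. The functions $f^j-F$ are ζ-Lipschitz and sum to zero at $\bar x(k)$. Hence
$$\frac1N\sum_j\mathbb Ef^j(x^j(k))-F^*\ge\bar\phi(k)-\zeta\delta(k).$$
Averaging (7) over agents with $z\equiv x^*$ and telescoping gives

$$\sum_{k\le m}\bar\phi(k)\le\frac{R^2}{2\theta}+\frac{m\gamma}2+\zeta\sum_{k\le m}\delta(k).\tag{13}$$

To bound δ, fix $k$ and compare with pure averaging: $z(k+t)=\Phi(k,t)x(k)$. Convexity and double stochasticity give $\frac1N\sum_j\mathbb EF(z^j(k+t))-F^*\le\bar\phi(k)$. Let $r_t^2=\frac1N\sum_j|x^j(k+t)-z^j(k+t)|^2$. Then $r_0=0$, and (8) gives
$$r_{t+1}^2\le r_t^2+2\theta\zeta r_t+\theta(2\bar\phi(k)+\gamma).$$

The matrix $\Phi(k,2\tau)-J$ has absolute row sums at most 1/4 and absolute column sums at most 2. Its spectral norm is therefore at most $1/\sqrt2$. Together with Lemma 2, this gives

$$\delta(k+2\tau)\le\frac{\delta(k)}{\sqrt2}+2\sqrt{\theta\tau\bar\phi(k)}+\sqrt{2\theta\gamma\tau}+2\theta\zeta\tau.$$

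For $k\le2\tau$, Lemma 4 gives $\delta(k)\le\rho_{2\tau}$. Summing over $k$, and using $(1-1/\sqrt2)^{-1}<4$,

$$\zeta\sum_{k\le m}\delta(k)\le8\tau\zeta\rho_{2\tau}+\sum_{k\le m}8\zeta\sqrt{\theta\tau\bar\phi(k)}+4m\zeta\big(\sqrt{2\theta\gamma\tau}+2\theta\zeta\tau\big).$$

Each middle summand is at most $\bar\phi(k)/2+32\theta\zeta^2\tau$. Since $\tau\le m$, the other terms are $\lesssim R^2/\theta+m(\theta G^2+\theta\zeta^2\tau)$. Substitution in (13) completes the proof. ■

*Theorem 1:* Under Assumptions 1–3, for every $\theta\in(0,1)$, every agent $i$ and every $m\ge1$,

$$\frac1{\lceil m/2\rceil}\sum_{m/2<k\le m}\big(\mathbb EF(x^i(k))-F^*\big)\le C_\eta\Big[\frac{R^2}{m\theta}+\theta G^2L_i+\theta\zeta^2\min\{\tau,m\}\Big],\tag{14}$$

where $L_i=1+\ln\min\{N,\tau\}$ and $C_\eta$ depends only on η. If Π is fixed, (14) also holds with $L_i=\kappa_i$. The same bounds hold for $\mathbb E\min_{k\le m}F(x^i(k))-F^*$, and for the expected error of the average of $x^i(k)$ over $m/2<k\le m$.

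*Proof:* The left side equals $\sum_a\mu(a)(\Delta_{u_0}+V_{u_0})(a)$. By Lemma 3 and Proposition 1, the first part is $\lesssim\theta G^2L_i$. If $m\le8\tau$, Lemma 4 bounds the second part as required.

Suppose $m>8\tau$, and let $q=\lfloor m/(4\tau)\rfloor$. Start at $(i,k)$ with $m/2<k\le m$. Inspect the walk at times $r\tau$ for $r=1,\dots,q$, and stop at the first inspection with
$$\phi(S_{r\tau})\le4\bar\phi(k-r\tau).$$
At each level, at least three quarters of the agents pass this test. Given the walk up to the previous inspection, the inspected agent is within total variation 1/4 of uniform. Each inspection thus succeeds with conditional probability at least 1/2.

If all inspections fail, continue optimally. The level then exceeds $m/4$, so Lemma 4 bounds the remaining cost by a constant times $B(m)$. Hence

$$V_{u_0}(i,k)\lesssim\sum_{r=1}^q2^{-r}\big(\bar\phi(k-r\tau)+u_0\tau\big)+2^{-q}B(m).$$

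Average over $k$, apply Lemma 5, and use $2^{-q}m\le4\tau(q+1)2^{-q}\le4\tau$. This proves (14). The last two claims follow because a minimum is at most an average and $F$ is convex. ■

Next, the term $\theta G^2\kappa_i$ is shown to be necessary. The first step converts the influence number into an equilibrium of the averaging dynamics.

*Lemma 6:* Let Π be fixed, irreducible and doubly stochastic, and let $i$ be an agent. There are vectors $p^l,q^l$ in a Euclidean space of dimension at most $2N+1$, and numbers $s_l\ge0$, such that for all $j,l$,

$$\sum_jW_{lj}p^j-q^l=p^l,\qquad\|q^l\|\le3,\qquad\langle q^j,p^l\rangle\le s_l\le\langle q^l,p^l\rangle+24,\tag{15}$$

and $s_i\ge\kappa_i/2-1$.

*Proof:* Let $Z_t$ be the Markov chain on the agents with matrix $W$.

*Step 1: a target profile.* Choose $n(j)\ge1$ with $\frac1{n(j)}\sum_{t<n(j)}[W^t]_{ij}\ge c_{ij}/2$, and put
$$\psi(l)=\sum_j\frac1{n(j)}\sum_{t<n(j)}[W^t]_{lj}.$$
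By (9), $\psi(i)\ge\kappa_i/2$. The mean of ψ is 1, so $\min\psi\le1$. Every integrable stopping time satisfies

$$\mathsf E_l\sum_{t<\sigma}\big(\psi(Z_t)-\psi(Z_\sigma)\big)\le\mathsf E_l\sigma.\tag{16}$$

To see this, let $X_t=\sum_{r\ge t}\mathbf 1[r-t<n(Z_r)]/n(Z_r)$, which is bounded. By the strong Markov property, the left side of (16) equals $\mathsf E_l\sum_{t<\sigma}(X_t-X_\sigma)$. In this double sum, each index $r<\sigma$ contributes at most 1, and each $r\ge\sigma$ contributes at most 0.

*Step 2: optimal stopping.* For $u>0$, define $V_u,\Delta_u,\sigma_u,T_u$ as before, now for the chain $Z$ and the terminal cost ψ. For a finite chain with positive running cost, the Bellman equation and the optimality of the first entrance time remain valid [20].

Taking $\sigma=1$ in (16) shows that $\Delta_u=0$ for $u\ge1$. Thus (10) holds with 1 in place of γ. By irreducibility, $V_u\to\min\psi$ as $u\downarrow0$, so

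$$\int_0^1T_u(i)\,du\ge\kappa_i/2-1.\tag{17}$$

Taking $\sigma=\sigma_u$ in (16) gives $\mathsf E_l\sum_{t<\sigma_u}(\Delta_u+uT_u)(Z_t)\le T_u(l)$. Put $\chi_u=\mathbf 1[\Delta_u\le2]$. At least half of the expected time before $\sigma_u$ is then spent where $\chi_u=1$. Therefore

$$U_u(l)=\mathsf E_l\sum_{t<\sigma_u}\big(4\chi_u(Z_t)-1\big)\quad\text{satisfies}\quad T_u\le U_u\le3T_u.$$

Wherever $U_u>0$, the chain continues and $U_u-WU_u=4\chi_u-1$.

*Step 3: an obstacle problem.* Let $v_u(l)=\sup_\sigma\mathsf E_l[U_u(Z_\sigma)-\sigma]$. Then $v_u=\max\{U_u,Wv_u-1\}\ge0$, so $\nu_u=1+v_u-Wv_u$ is nonnegative. At each agent one of three cases occurs:

- $v_u>U_u$, and then $\nu_u=0$.
- $v_u=U_u=0$, and then $\nu_u\le1$.
- $v_u=U_u>0$, and then $\nu_u\le1+U_u-WU_u=4\chi_u$.

In every case $0\le\nu_u\le4$ and $\nu_uv_u\le12\chi_uT_u$. By (10),
$$\int_0^1\nu_u(l)v_u(l)\,du\le24.$$

Regard $p^l:u\mapsto v_u(l)$ and $q^l:u\mapsto1-\nu_u(l)$ as elements of $L^2(0,1)$, and put $s_l=\int_0^1v_u(l)\,du$. The relations above give (15). The bound on $s_i$ follows from $v_u\ge T_u$ and (17).

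Finally, $v_u$ depends on $u$ only through the sets $\{\Delta_u=0\}$ and $\{\Delta_u\le2\}$. Each set grows with $u$, and so changes at most $N$ times. All $p^l,q^l$ are therefore step functions on a common partition into at most $2N+1$ intervals. ■

*Theorem 2:* Let Π be fixed, irreducible and doubly stochastic, with diagonal entries at least 1/2. Let $\theta\in(0,1)$ and $R\ge\theta G\tau$. For every agent $i$ there are a convex, piecewise affine, $G$-Lipschitz function $F$ on $\mathbb X=\mathbb R^M$ with $M\le3N+1$, and starting points satisfying Assumption 2, with the following property. If all agents use $f^j=F$ and exact gradients, then

$$F(x^i(k))-F^*\ge\frac{\theta G^2\kappa_i}{450}\qquad\text{for all }k\ge1.$$

The function $F$ is differentiable at every iterate.

*Proof:* Take the vectors of Lemma 6. Let $e_j$ be the standard basis of $\mathbb R^N$, put $o^j=6(e_j+\sum_lW_{jl}e_l)$, and define

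$$\Psi(p,w)=\max\Big\{24,\ \max_j\big(\langle q^j,p\rangle+|\langle o^j,w\rangle|\big)\Big\}.$$

This function is convex and 13-Lipschitz.

Consider the point $(p^l,\pm6e_l)$. The piece with index $l$ has value at least $s_l-24+54=s_l+30$. A piece with index $j\ne l$ has value at most $s_l+18$, since $W_{jl}\le1/2$. Thus Ψ is differentiable there, with gradient $(q^l,\pm o^l)$. By (15),

$$\sum_jW_{lj}(p^j,\pm6e_j)-(q^l,\pm o^l)=(p^l,\mp6e_l).$$

These points therefore form an orbit of period two for the iteration with matrix $W$ and unit step.

Since $W$ has spectral norm 1, $\sum_l\langle q^l,p^l\rangle=\langle Wp-p,p\rangle\le0$. By (15), the mean of the $s_l$ is at most 24, and so $\langle q^j,\bar p\rangle\le24$ for every $j$. Hence $(\bar p,0)$ minimizes Ψ, with value 24. The error of agent $i$ is always at least $s_i+6\ge\kappa_i/2$.

By (3), $\sum_{t\ge0}\|W^t-J\|_\infty\le3\tau$. Since $p-\bar p=-\sum_t(W^t-J)q$, the orbit lies within $9\tau+6\le15\tau$ of this minimizer.

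Now let $g=G/15$ and $F(x)=\theta g^2\Psi(x/(\theta g))$. The orbit multiplied by $\theta g$ solves (4) and lies within $\theta G\tau$ of a minimizer. On it, agent $i$ has error at least $\theta g^2\kappa_i/2$. ■

*Theorem 3:* Let Π be fixed, irreducible, symmetric and stochastic, with diagonal entries at least 1/2. Let $\theta\in(0,1)$, $0\le\zeta\le2G$ and $\theta G\tau\le R\le m\theta G$. Let $\mathcal E$ be the supremum of
$$\max_i\ \mathbb E\min_{k\le m}\big(F(x^i(k))-F^*\big)$$
over all instances, in all dimensions, that satisfy Assumptions 1 and 2. Then, up to absolute constant factors,

$$\mathcal E\asymp\frac{R^2}{m\theta}+\theta G^2\max_i\kappa_i+\theta\zeta^2\tau.\tag{18}$$

*Proof:* The upper bound is Theorem 1 with $\eta=1/2$. For the lower bound it suffices to attain each term separately. Theorem 2 supplies the second term.

For the first term, let $g=R/(2m\theta)\le G$, give every agent the scalar cost $g|x|$, and start all agents at $R$. For $k\le m$ the iterates are at least $R/2$, so the error is at least $R^2/(4m\theta)$.

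For the third term, let $\zeta>0$ and apply Fact 2 to $Q=2W-I$. Expected hitting times under $W$ are twice those under $Q$. Hence there are a set $A$ containing a fraction $\alpha\ge1/4$ of the agents, and an agent $l$, such that the hitting time $\sigma_A$ of the chain $Z$ has $\mathsf E_l\sigma_A\ge c\tau$.

Put $b=\mathbf 1_A-\alpha$ and $d=\sum_t(W^t-J)b$. Both vectors have mean zero, $(I-W)d=b$, and $\|d\|_\infty\le3\tau$. Optional stopping gives
$$\mathsf E_ld(Z_{\sigma_A})-d(l)=\alpha\,\mathsf E_l\sigma_A,$$
so $\|d\|_\infty\ge c\tau/8$. After changing the signs of $b$ and $d$ if necessary, $d_i=\|d\|_\infty$ for some $i$. With $g=\zeta/12$, take the scalar costs

$$f^j(x)=g\big[\max\{x-\theta gd_j,0\}-b_jx\big].$$

Both $f^j$ and $f^j-F$ are $2g$-Lipschitz, so Assumption 1 holds. The points $x^j=\theta gd_j$, with subgradients $-gb_j$, are stationary for (4). They lie within $6\theta g\tau\le R$ of the minimizer $\theta g\min_jd_j$, and $F^*=0$. The error of agent $i$ is $\theta g^2d_i\ge c\,\theta\zeta^2\tau/1152$. ■

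**Remark 4.1** *In (1), disagreement is multiplied by $G$. Here it enters only through (13), where it is multiplied by ζ. Suppose τ bounds the mixing time for all $\theta\le1/2$. For small ε, choosing θ of order $\varepsilon/(G^2L_i+\zeta^2\tau)$ gives agent $i$ expected accuracy ε in $O(R^2(G^2L_i+\zeta^2\tau)/\varepsilon^2)$ iterations. The usual disagreement argument gives $O(R^2G^2\tau/\varepsilon^2)$.*

**Remark 4.2** *The diagonal condition in Assumption 3 is absent from [1], but it cannot be dropped from Theorem 1. Let Π exchange two agents, both with cost $G|x|$, and start them at $\pm G/2$. They swap positions forever. The error is $G^2/2$ for every θ, although $N=2$ and $\zeta=0$.*

## 5. Network Examples

Let Π be the lazy simple random walk on a regular graph, and let $\theta\le1/2$. The table gives the orders of the two coefficients in (18). The mixing times are standard [21].

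| Network | τ (coefficient of $\theta\zeta^2$) | $\kappa_i$ (coefficient of $\theta G^2$) |
|---|---|---|
| Complete graph | $1$ | $1$ |
| Bounded-degree expander | $\ln N$ | $\ln\ln N$ |
| Ring | $N^2$ | $\ln N$ |

The upper bounds on $\kappa_i$ follow from (9). For the lower bounds, it suffices by (9) to estimate $\sum_jc_{ij}$.

On the ring, let $j$ be at distance $r$ from $i$. The local central limit theorem gives $[W^t]_{ij}\ge c/(1+r)$ for $(1+r)^2\le t<2(1+r)^2$. Thus $c_{ij}\ge c/(2+2r)$, and the sum over $j$ is at least of order $\ln N$.

On an expander, take $n\le\ln N$ larger than a suitable constant. For $n/2\le t<n$, the spectral gap gives $[W^t]_{ij}\le2e^{-c'n}$. Since the degree is bounded, for small $c$ the ball of radius $cn$ around $i$ then has probability at most 1/2. The shell $cn<\operatorname{dist}(i,j)\le n$ therefore contributes at least a constant to $\sum_jc_{ij}$. A geometric sequence of values of $n$ provides order $\ln\ln N$ disjoint shells.

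For example, on a ring with $\zeta\le G/N$, the worst-case persistent error has order $\theta G^2\ln N$ when $R\ge\theta G\tau$. The classical estimate is $\theta G^2N^2$. The upper bound covers agents that sample from a common data distribution, for which $\zeta=0$.

## 6. Conclusions and Future Works

The assumed disagreement term in the main theorem of [1] has been replaced by two explicit network terms. The Lipschitz constant is paired with the influence number, and the heterogeneity is paired with the mixing time. On every fixed, connected, symmetric network with self-weights at least 1/2, these terms and the initial-distance term give the worst-case error up to absolute constants, in the range of Theorem 3.

The lower bounds concern iteration (4) only. They allow unequal starting points, and Theorem 2 uses a dimension that grows with $N$. Open directions include the corresponding characterization in fixed dimension or from a common starting point, and matching lower bounds for each prescribed time-varying network.
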